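\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Np}{\mathbb{N}_{>0}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scalar}[1]{\langle #1\rangle}

\title{Confidence bounds for vector-valued kernel ridge regression\\ from a one-step inequality}
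\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the confidence bounds of Massiani, Fiedler, Haverbeck, Solowjow, and Trimpe for kernel ridge regression (KRR) with infinite-dimensional outputs.
Their theorem has a time-uniform part, which allows online sampling and kernels that are not trace-class, and a fixed-time part for independent data.
We obtain both from one elementary moment bound, whose proof is a scalar Gaussian integral.
Applied once to the whole sample, it gives the fixed-time part.
Applied to one observation at a time and combined with Bernoulli's inequality, it gives the time-uniform part.
The argument needs no mixture of supermartingales, no Gaussian measure in infinite dimension, and no limit of operators.
It also sharpens the time-uniform bound: the operator norm of the noise proxy replaces its trace in front of $\ln(1/\delta)$.
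\end{abstract}

\section{Introduction and related work}

A confidence bound for a regression method says how far the estimate can be from the truth at each input.
Massiani et al.~\cite{MFHST} turn such bounds into tests that locate the inputs at which two conditional distributions differ.
To compare whole distributions, they embed the outputs in an infinite-dimensional Hilbert space and run KRR with a kernel such as $K=k\cdot\id$.
The classical time-uniform bound for scalar outputs \cite{APS,Abb} and its vector-valued version \cite{CG} do not apply to this kernel, because the determinant they contain is infinite.
The main theorem of \cite{MFHST} (Theorem~4.3 there, and Theorem~E.23 for general least squares) resolves this.
If the kernel consists of repeated copies of a trace-class block, one may use the log-determinant of a single block, multiplied by the trace of the noise proxy across the copies.

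The proof in \cite{MFHST} extends the method of mixtures \cite{PLS}.
It factorizes the function space, mixes exponential supermartingales over a Gaussian measure on one factor and a discrete measure on the other, passes to a limit of finite-rank covariances, and whitens the noise.
The fixed-time part is derived separately, from a tail bound of Mollenhauer and Schillings~\cite{MS}.
There are lighter treatments of mixtures in Hilbert spaces, by Whitehouse, Wu, and Ramdas~\cite{WWR} for scalar noise and by Oliveira~\cite{Oli} for vector-valued noise.
The latter covers $K=k\cdot\id$, but with a determinant term that can be much larger than the one in \cite{MFHST}.

We instead check directly that one explicit process is a supermartingale.
Let $Q_n$ be the squared self-normalized noise term after $n$ observations, $\Delta_n$ the determinant of one block, and $W$ the noise proxy across blocks, scaled to have norm one.
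The process is
\begin{equation}\label{eq:intro}
  \Delta_n^{-\tr(W)/2}\,e^{Q_n/2}.
\end{equation}
A new observation multiplies $e^{Q_n/2}$, in conditional expectation, by at most $\prod_{i,j}(1-p_iw_j)^{-1/2}$.
Here the $w_j$ are the eigenvalues of $W$, and the $p_i\in[0,1)$ satisfy $\prod_i(1-p_i)=\Delta_{n-1}/\Delta_n$.
Bernoulli's inequality $1-pw\geq(1-p)^w$ separates the two indices, and the resulting factors telescope.

The ingredients are known.
Our moment bound is the Gaussian linearization of a squared norm, as used by Hsu, Kakade, and Zhang~\cite{HKZ} and, together with monotone convergence, in \cite{MS}.
Following a self-normalized quantity one observation at a time goes back at least to Dani, Hayes, and Kakade~\cite{DHK}.
One-step bounds on exponential potentials were recently used by Chen et al.~\cite{CQRZ} for scalar dyadic martingales and by Janz~\cite{Jan} for Hilbert-valued martingales with bounded increments.
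Our contribution is to combine these ideas into the supermartingale \eqref{eq:intro}, which we have not seen elsewhere.

\paragraph{Contributions and outline}
\begin{enumerate}[nosep]
  \item We prove both parts of \cite[Theorem~4.3]{MFHST} from a single lemma (Theorem~\ref{thm:krr}), as well as the version for general least squares (Theorem~\ref{thm:ls}).
  \item The proof lowers the coefficient of $\ln(1/\delta)$ in the time-uniform part from $2\tr(W)$ to $2\norm W$. The conditional tests inherit the smaller threshold (Corollary~\ref{cor:test}).
\end{enumerate}
Appendix~\ref{app:connections} compares the result and its proof with earlier work.
Appendix~\ref{app:ls} contains the complete proof.
Appendix~\ref{app:general}, which is not needed for it, records a time-uniform bound for kernels without block structure.

\section{Preliminaries and notation}\label{sec:prelim}

Hilbert spaces are real and operators are bounded.
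An operator is \emph{positive} if it is self-adjoint and positive semi-definite, and $\preceq$ is the associated order.
For positive $A$ we set $\norm h_A^2=\scalar{Ah,h}$.
The operator and Hilbert--Schmidt norms are $\norm\cdot$ and $\norm\cdot_2$, and $u_{:n}=(u_1,\dots,u_n)$.
Inputs lie in a measurable space $\cX$ and outputs in a separable Hilbert space $\cG$.
Measurability of operator-valued maps is meant in the strong sense.
A statement holds with probability at least $1-\delta$ if it holds on an event of at least that probability.

\paragraph{Standard facts}
Besides the spectral theorem, we use three textbook facts.
\begin{enumerate}[nosep,label=(F\arabic*)]
  \item\label{f:order} If $c\,\id\preceq A\preceq B$ for some $c>0$, then $B^{-1}\preceq A^{-1}$.
  \item\label{f:det} For trace-class $T$, the Fredholm determinant $\det(\id+T)$ is the product of the numbers $1+t_i$ over the eigenvalues $t_i$ of $T$. It is multiplicative, and $\det(\id+AB)=\det(\id+BA)$ when $AB$ and $BA$ are trace-class \cite[Chapter~3]{Sim}.
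  \item\label{f:ville} (Ville's inequality \cite{Vil}.) A nonnegative supermartingale with $Z_0=1$ satisfies $\sup_nZ_n\leq1/\delta$ with probability at least $1-\delta$.
\end{enumerate}

\paragraph{Subgaussianity, transition pairs}
Noise is controlled by an operator-valued variance proxy.

\begin{definition}
Let $R$ be a positive operator on $\cG$.
A $\cG$-valued random variable $\eta$ is \emph{$R$-subgaussian} if
\begin{equation}\label{eq:subg}
  \E\,e^{\scalar{g,\eta}}\leq e^{\norm g_R^2/2}\qquad\text{for all }g\in\cG.
\end{equation}
A process $(\eta_n)_{n\geq1}$ adapted to a filtration $(\cF_n)_{n\geq0}$ is \emph{conditionally $R$-subgaussian} if, for each $n$, the conditional law of $\eta_n$ given $\cF_{n-1}$ satisfies \eqref{eq:subg} almost surely (a.s.).%
\footnote{This is the convention used in the proofs of \cite{MFHST}; see Lemma~E.19 there.
Their Definition~2.1, as printed, conditions on $\cF_n$ and omits the factor $1/2$.
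The theorem needs that factor.
Without it, $\cG=\R$, $K\equiv1$, $\lambda=R=1$, and $f=0$ would allow Gaussian noise of variance $2$.
Then $f_3(x)/\sigma_3(x)$ is Gaussian with variance $3/2$, which contradicts a squared radius of at most $(2+o(1))\ln(1/\delta)$ as $\delta\to0$.}
\end{definition}

It makes no difference whether the null set may depend on $g$, since Fatou's lemma extends \eqref{eq:subg} from a countable dense set to $\cG$.
A Markov kernel $p$ from $\cX$ to $\cG$ with mean $f(x)=\int y\,p(\mathrm dy,x)$ is $R$-subgaussian if $Y-f(x)$ is so for every $x$ and $Y\sim p(\cdot,x)$.
Following \cite{MFHST}, we call $(X_n,Y_n)_{n\geq1}$ a \emph{process of transition pairs} of $p$ if the conditional law of $Y_n$ given $(X_{:n},Y_{:n-1})$ is $p(\cdot,X_n)$.

\paragraph{Kernel ridge regression}
Let $\cH_K$ be a reproducing kernel Hilbert space (RKHS) of functions from $\cX$ to $\cG$, with measurable kernel $K$.
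Evaluation at $x$ is an operator $K(\cdot,x)^\star:\cH_K\to\cG$, and $K(x,x')=K(\cdot,x)^\star K(\cdot,x')$.
Let $M_nh=(h(X_1),\dots,h(X_n))\in\cG^n$, and write $K(X_{:n},X_{:n})=M_nM_n^\star$ and $K(x,X_{:n})=K(\cdot,x)^\star M_n^\star$.
For $\lambda>0$, the KRR estimate and its width function are
\begin{align}
  f_n&=\operatorname*{arg\,min}_{h\in\cH_K}\ \sum_{m=1}^n\norm{Y_m-h(X_m)}^2+\lambda\norm h_K^2,\notag\\
  \sigma_n(x)&=\bigl\lVert K(x,x)-K(x,X_{:n})\bigl(K(X_{:n},X_{:n})+\lambda\,\id\bigr)^{-1}K(x,X_{:n})^\star\bigr\rVert^{1/2}.\label{eq:sigma}
\end{align}

\begin{definition}[{\cite[Definition~2.4]{MFHST}}]
The kernel $K$ is \emph{uniform-block-diagonal (UBD)} if there are separable Hilbert spaces $\tilde\cG,\cV$ and an isometric identification $\cG=\tilde\cG\otimes\cV$ under which $K=K_0\otimes\id_\cV$, where the \emph{block} $K_0$ is the kernel of a $\tilde\cG$-valued RKHS.
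\end{definition}

We leave the identification implicit.

\section{Confidence bounds and conditional tests}

\subsection{Confidence bounds for vector-valued KRR}

\begin{theorem}\label{thm:krr}
Let $p$ be an $R$-subgaussian Markov kernel whose mean $f$ lies in $\cH_K$, with $\norm f_K\leq S$.
Let $(X_n,Y_n)_{n\geq1}$ be a process of transition pairs of $p$, and let $\lambda>0$ and $\delta\in(0,1)$.
Consider either of the following cases.
\begin{enumerate}
  \item\label{case:online} The kernel is UBD with a block $K_0$ whose values are trace-class, and $R=\id_{\tilde\cG}\otimes W$ with $W$ positive and trace-class. Put $\cN=\Np$ and
  \begin{equation}\label{eq:q-online}
    q_n=\tr(W)\ln\Delta_n+2\norm W\ln\frac1\delta,
  \end{equation}
  where $\Delta_n=\det\bigl(\id+\lambda^{-1}K_0(X_{:n},X_{:n})\bigr)$.
  \item\label{case:indep} The pairs are independent and $R$ is trace-class. Fix $N\in\Np$, and put $\cN=\{N\}$ and
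  \begin{equation}\label{eq:q-indep}
    q_N=\tr(T_N)+2\norm{T_N}_2\sqrt{\ln\frac1\delta}+2\norm{T_N}\ln\frac1\delta,
  \end{equation}
  where $T_N=A_N^{-1/2}M_N^\star(R\otimes\id_{\R^N})M_NA_N^{-1/2}$ and $A_N=\lambda\,\id+M_N^\star M_N$.
\end{enumerate}
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
  \norm{f_n(x)-f(x)}\leq\bigl(S+\sqrt{q_n/\lambda}\bigr)\,\sigma_n(x)\qquad\text{for all }n\in\cN\text{ and }x\in\cX.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:ls}.
Case~\ref{case:indep} is the second case of \cite[Theorem~4.3]{MFHST}.
In the first case of that theorem, $W$ is written $\rho^2R_\cV$, and \eqref{eq:main} is asserted with
\[
  2\tr(W)\ln\bigl(\Delta_n^{1/2}/\delta\bigr)=\tr(W)\ln\Delta_n+2\tr(W)\ln\frac1\delta
\]
in place of $q_n$.
Since $\norm W\leq\tr(W)$, Theorem~\ref{thm:krr} implies that statement, and $q_n$ is strictly smaller as soon as $W$ has rank at least two.

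\subsection{Application to testing}

The reduction from estimation to testing in \cite[Theorems~4.2 and~4.4]{MFHST} applies to the smaller radius without change.

\begin{corollary}\label{cor:test}
Suppose that two processes, indexed by $i\in\{1,2\}$, satisfy the assumptions of Theorem~\ref{thm:krr}, with means $f^{(i)}$, time sets $\cN_i$, and parameters $\delta_i$.
Let $B^{(i)}_n(x)$ be the right-hand side of \eqref{eq:main} for process $i$.
At sample sizes $(n_1,n_2)$, reject the hypothesis $f^{(1)}(x)=f^{(2)}(x)$ if
\[
  \norm{f^{(1)}_{n_1}(x)-f^{(2)}_{n_2}(x)}>B^{(1)}_{n_1}(x)+B^{(2)}_{n_2}(x).
\]
With probability at least $1-\delta_1-\delta_2$, no true hypothesis is rejected at any $x\in\cX$ and any $(n_1,n_2)\in\cN_1\times\cN_2$.
\end{corollary}

\begin{proof}
With that probability, \eqref{eq:main} holds for both processes.
The triangle inequality then excludes a rejection wherever the means agree.
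\end{proof}

\section{Conclusion}

The fixed-time and time-uniform confidence bounds for vector-valued KRR both follow from a bound on $\E\exp(\frac12\norm{a+C\eta}^2)$ for a subgaussian vector $\eta$.
In the first, $\eta$ is the whole noise sample and $a=0$.
In the second, $\eta$ is the newest noise term and $a$ carries the past.
The block structure of the kernel serves only to turn the resulting product of determinants into a power of $\Delta_n$.

\appendix

\section{Connections with existing bounds and proofs}\label{app:connections}

\paragraph{The original proof}
The setting, the UBD assumption, and the form of the bound are due to \cite{MFHST}.
We share with that proof the standard reduction to a noise term and the final use of Ville's inequality.
The steps in between compare as follows.
\begin{itemize}[nosep]
  \item The factorization of the RKHS (Proposition~E.12 there) is not needed, because the noise term depends on the inputs only through the Gram operator; see \eqref{eq:gram}.
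  \item The two mixtures and the limit of finite-rank covariances (Theorem~E.14 and Lemmas~E.15--E.19) are replaced by Lemma~\ref{lem:gauss} and the two inequalities \eqref{eq:step} and \eqref{eq:bernoulli}. The only limit taken is the monotone convergence of Parseval sums.
  \item Whitening by a pseudo-inverse (Corollary~E.20 and Lemma~E.22) is replaced by dividing the noise by a number.
  \item The tail bound quoted from \cite{MS} (Lemma~E.4) follows from the same Lemma~\ref{lem:gauss}.
\end{itemize}
One can also shorten the original argument by writing it in an eigenbasis of $W$: take a mixture supermartingale for each coordinate, average these with weights $w_j/\tr(W)$, and apply Jensen's inequality.
That route still needs the Hilbert-space mixture theorem as an input, and it gives the coefficient $2\tr(W)$.
Our proof assumes no self-normalized inequality.
For $\cV=\R$ it proves the classical ones of \cite{Abb,CG}.

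\paragraph{A single Gaussian mixture}
Oliveira~\cite[Theorem~3.1]{Oli} proves a self-normalized inequality for Hilbert-valued increments with trace-class proxies; see also \cite[Remark~3.1]{Jan}.
Consider Case~\ref{case:online} with $\norm W=1$.
Applied to regression as in \cite[Section~4.1]{Oli}, that inequality gives \eqref{eq:main} with
\[
  \sum_j\ln\det\bigl(\id+w_j\lambda^{-1}K_0(X_{:n},X_{:n})\bigr)+2\ln\frac1\delta
\]
in place of $q_n$.
So the operator norm in front of $\ln(1/\delta)$ already appears there.
However, $\ln(1+wt)\geq w\ln(1+t)$ for $w\in[0,1]$ and $t\geq0$, so the sum is never smaller than $\tr(W)\ln\Delta_n$.
For $K_0\equiv1$, $\lambda=1$, and $w_j=j^{-2}$, it equals $\sum_j\ln(1+n/j^2)\geq\lfloor\sqrt n\rfloor\ln2$, whereas $\tr(W)\ln\Delta_n=\frac{\pi^2}6\ln(1+n)$.
This radius therefore does not recover the one in \cite{MFHST}, and ours is at most the smaller of the two.

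\section{Confidence bounds in vector-valued least squares}\label{app:ls}

We reduce the estimation error to a noise term, prove the moment bound, and apply it under each of the two sampling assumptions.
KRR is then a special case.

\subsection{Setup and reduction to the noise term}\label{app:setup}

Let $\cH$ be a Hilbert space and $h^\star\in\cH$ with $\norm{h^\star}\leq S$.
We observe $y_n=L_nh^\star+\eta_n$, where $L_n:\cH\to\cG$ are possibly random operators.
Let $M_nh=(L_1h,\dots,L_nh)$, let $G_n=M_nM_n^\star$ be the Gram operator, and put
\[
  A_n=\lambda\,\id+\sum_{m=1}^nL_m^\star L_m,\qquad
  s_n=\sum_{m=1}^nL_m^\star\eta_m,\qquad
  Q_n=\norm{s_n}_{A_n^{-1}}^2 .
\]
In particular, $A_0=\lambda\,\id$ and $Q_0=0$.
The minimizer of $\sum_{m\leq n}\norm{y_m-L_mh}^2+\lambda\norm h^2$ is $h_n=A_n^{-1}M_n^\star y_{:n}$, so that $h_n-h^\star=A_n^{-1}(s_n-\lambda h^\star)$.
Since $\norm{A_n^{-1/2}}\leq\lambda^{-1/2}$, every operator $\bar L$ from $\cH$ to a Hilbert space satisfies
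\begin{equation}\label{eq:reduction}
  \norm{\bar L(h_n-h^\star)}\leq\bigl(S+\sqrt{Q_n/\lambda}\bigr)\,\sigma_n(\bar L),
  \qquad\text{where }\sigma_n(\bar L)=\sqrt\lambda\,\norm{\bar LA_n^{-1/2}}.
\end{equation}
It remains to bound $Q_n$.
From $A_nM_n^\star=M_n^\star(G_n+\lambda\,\id)$ we get
\begin{equation}\label{eq:gram}
  Q_n=\scalar{G_n(G_n+\lambda\,\id)^{-1}\eta_{:n},\eta_{:n}},\qquad
  \lambda A_n^{-1}=\id-M_n^\star(G_n+\lambda\,\id)^{-1}M_n .
\end{equation}
Thus $Q_n$ depends on the operators $L_m$ only through $G_n$.
Accordingly, we only require $G_n$ to be measurable, and $\cH$ need not be separable.

\subsection{The moment bound}

The next lemma is the linearization argument of \cite{HKZ,MS}, with the shift and the determinant kept exact.

\begin{lemma}\label{lem:gauss}
Let $\eta$ be $R$-subgaussian in a separable Hilbert space, and let $C$ be an operator from that space to $\cH$.
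If $T=CRC^\star$ is trace-class and $\norm T<1$, then for all $a\in\cH$,
\[
  \E\exp\Bigl(\tfrac12\norm{a+C\eta}^2\Bigr)\leq\det(\id-T)^{-1/2}\exp\Bigl(\tfrac12\norm a^2_{(\id-T)^{-1}}\Bigr).
\]
\end{lemma}

\begin{proof}
We may replace $\cH$ by the closed span of $a$ and the range of $C$, which is separable.
Take an orthonormal basis of eigenvectors of $T$, with eigenvalues $t_i\in[0,1)$.
Let $a_i$ and $\xi_i$ be the coordinates of $a$ and $C\eta$, and let $\gamma_i$ be independent standard Gaussians, independent of $\eta$.
For finite $d$,
\[
  \E\,e^{\frac12\sum_{i\leq d}(a_i+\xi_i)^2}
  =\E\,e^{\sum_{i\leq d}\gamma_i(a_i+\xi_i)}
  \leq\prod_{i\leq d}\E\,e^{a_i\gamma_i+t_i\gamma_i^2/2}
  =\prod_{i\leq d}\frac{1}{\sqrt{1-t_i}}\exp\frac{a_i^2}{2(1-t_i)} .
\]
The equalities are scalar Gaussian integrals.
The inequality is \eqref{eq:subg}, applied with the $\gamma_i$ fixed.
Let $d$ increase to $\dim\cH$ and use monotone convergence.
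\end{proof}

Taking $a=0$ shows that $C\eta=0$ a.s.\ if $T=0$.
This settles the degenerate cases $T_N=0$ and $W=0$ below.

\subsection{Noise bound for deterministic sampling}

\begin{assumption}[Deterministic sampling]\label{ass:det}
The operators $L_1,\dots,L_N$ are deterministic, and $\eta_1,\dots,\eta_N$ are independent and $R$-subgaussian with $R$ trace-class.
\end{assumption}

The following is the usual Chernoff computation \cite{LM,HKZ,MS}.

\begin{proposition}\label{prop:det}
Under Assumption~\ref{ass:det}, $Q_N\leq q_N$ with probability at least $1-\delta$, where $q_N$ is given by \eqref{eq:q-indep}.
\end{proposition}

\begin{proof}
By independence, $\eta_{:N}$ is $(R\otimes\id_{\R^N})$-subgaussian.
Let $T=T_N\neq0$ have eigenvalues $t_i$, and let $0<u<1/\norm T$.
Lemma~\ref{lem:gauss} with $a=0$ and $C=\sqrt u\,A_N^{-1/2}M_N^\star$ gives
\[
  2\ln\E\,e^{uQ_N/2}\leq-\sum_i\ln(1-ut_i)\leq u\tr(T)+\frac{u^2\norm T_2^2}{2(1-u\norm T)},
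\]
because $-\ln(1-t)\leq t+\frac{t^2}{2(1-t)}$ on $[0,1)$.
Put $\ell=\ln(1/\delta)$.
By Markov's inequality, with probability at least $1-\delta$,
\[
  Q_N\leq\tr(T)+\frac{\norm T_2^2}{2(1/u-\norm T)}+\frac{2\ell}u .
\]
For $1/u=\norm T+\norm T_2/(2\sqrt\ell)$, the right-hand side is $q_N$.
\end{proof}

\subsection{Noise bound for online sampling}

\begin{assumption}[Online sampling]\label{ass:online}
We have $\cG=\tilde\cG\otimes\cV$, and there are a Hilbert space $\tilde\cH$ and Hilbert--Schmidt operators $\tilde L_n:\tilde\cH\to\tilde\cG$ with $L_mL_n^\star=\tilde L_m\tilde L_n^\star\otimes\id_\cV$ for all $m,n$.
For some filtration $(\cF_n)_{n\geq0}$, the Gram operator $\tilde G_n$ of $\tilde L_1,\dots,\tilde L_n$ is $\cF_{n-1}$-measurable, and $(\eta_n)$ is adapted and conditionally $R$-subgaussian.
Here $R=\id_{\tilde\cG}\otimes W$, with $W$ positive and trace-class.
\end{assumption}

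\begin{proposition}\label{prop:online}
Under Assumption~\ref{ass:online}, let $\Delta_n=\det(\id+\tilde G_n/\lambda)$ and $\Delta_0=1$.
With probability at least $1-\delta$,
\[
  Q_n\leq\tr(W)\ln\Delta_n+2\norm W\ln\frac1\delta\qquad\text{for all }n\geq1.
\]
\end{proposition}

\begin{proof}
Dividing the noise by $\norm W^{1/2}$, we may assume $\norm W=1$, so that $R\preceq\id$.
By \eqref{eq:gram}, we may also replace $L_n$ by $\tilde L_n\otimes\id_\cV$.
Then $A_n=\tilde A_n\otimes\id_\cV$ with $\tilde A_n=\lambda\,\id+\sum_{m\leq n}\tilde L_m^\star\tilde L_m$, and $\Delta_n=\det(\tilde A_n/\lambda)$ by \ref{f:det}.

Fix $n\geq1$.
We have $Q_n=\norm{a+C\eta_n}^2$ with $a=A_n^{-1/2}s_{n-1}$ and $C=A_n^{-1/2}L_n^\star$.
The operator
\[
  T=CRC^\star=P\otimes W,\qquad\text{where }P=\tilde A_n^{-1/2}\tilde L_n^\star\tilde L_n\tilde A_n^{-1/2},
\]
is trace-class because $P$ and $W$ are.

\emph{One step.}
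Since $R\preceq\id$,
\[
  \id-T\succeq\id-CC^\star=A_n^{-1/2}A_{n-1}A_n^{-1/2}.
\]
The right-hand side is positive and boundedly invertible.
Hence $\norm T<1$, and \ref{f:order} gives $\norm a^2_{(\id-T)^{-1}}\leq\norm{s_{n-1}}^2_{A_{n-1}^{-1}}=Q_{n-1}$.
Conditioning on $\cF_{n-1}$ fixes $G_n$ and $\eta_{:n-1}$, so Lemma~\ref{lem:gauss}, applied to the conditional law of $\eta_n$, yields
\begin{equation}\label{eq:step}
  \E\bigl[e^{Q_n/2}\mid\cF_{n-1}\bigr]\leq\det(\id-T)^{-1/2}\,e^{Q_{n-1}/2}.
\end{equation}

\emph{The determinant.}
By \ref{f:det}, $\det(\id-P)=\det(\tilde A_n^{-1}\tilde A_{n-1})=\Delta_{n-1}/\Delta_n$.
Let $p_i\in[0,1)$ and $w_j\in[0,1]$ be the eigenvalues of $P$ and $W$.
Bernoulli's inequality gives
\begin{equation}\label{eq:bernoulli}
  \det(\id-T)=\prod_{i,j}(1-p_iw_j)\geq\prod_{i,j}(1-p_i)^{w_j}=\Bigl(\frac{\Delta_{n-1}}{\Delta_n}\Bigr)^{\tr(W)}.
\end{equation}

As $\Delta_n$ is $\cF_{n-1}$-measurable, \eqref{eq:step} and \eqref{eq:bernoulli} show that $Z_n=\Delta_n^{-\tr(W)/2}e^{Q_n/2}$ is a nonnegative supermartingale with $Z_0=1$.
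Apply \ref{f:ville} and take logarithms.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm:ls}
In the setting of Appendix~\ref{app:setup}, let $\delta\in(0,1)$ and consider either of the following cases.
\begin{enumerate}[nosep]
  \item Assumption~\ref{ass:online} holds, $\cN=\Np$, and $q_n$ is given by \eqref{eq:q-online} with $\Delta_n=\det(\id+\tilde G_n/\lambda)$.
  \item Assumption~\ref{ass:det} holds, $\cN=\{N\}$, and $q_N$ is given by \eqref{eq:q-indep}.
\end{enumerate}
With probability at least $1-\delta$, for all $n\in\cN$ and all operators $\bar L$ from $\cH$ to a Hilbert space,
\[
  \norm{\bar Lh_n-\bar Lh^\star}\leq\bigl(S+\sqrt{q_n/\lambda}\bigr)\,\sigma_n(\bar L).
\]
\end{theorem}

\begin{proof}
Insert Proposition~\ref{prop:online} or Proposition~\ref{prop:det} into \eqref{eq:reduction}.
\end{proof}

This contains \cite[Theorem~E.23]{MFHST}.
The online case there assumes that the $L_n$ are predictable and equal to $\tilde L_n\otimes\id_\cV$ up to fixed isometries, with $\tilde L_n\tilde L_n^\star$ trace-class.
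That implies the conditions on the operators in Assumption~\ref{ass:online}.

\subsection{Proof of Theorem~\ref{thm:krr}}

\begin{proof}
Take $\cH=\cH_K$, $h^\star=f$, $L_n=K(\cdot,X_n)^\star$, and $\eta_n=Y_n-f(X_n)$, so that $h_n=f_n$.
For $\bar L=K(\cdot,x)^\star$, the second identity in \eqref{eq:gram} shows that $\sigma_n(\bar L)=\norm{\bar L(\lambda A_n^{-1})\bar L^\star}^{1/2}$ is the width $\sigma_n(x)$ of \eqref{eq:sigma}.
It remains to check the hypotheses of Theorem~\ref{thm:ls}.

In Case~\ref{case:online}, let $\cF_n=\sigma(X_{:n+1},Y_{:n})$ and $\tilde L_n=K_0(\cdot,X_n)^\star$.
Then $\tilde L_m\tilde L_n^\star=K_0(X_m,X_n)$, so $\tilde L_n$ is Hilbert--Schmidt, $L_mL_n^\star=\tilde L_m\tilde L_n^\star\otimes\id_\cV$, and $\tilde G_n=K_0(X_{:n},X_{:n})$ is $\cF_{n-1}$-measurable.
Given $\cF_{n-1}$, the output $Y_n$ has law $p(\cdot,X_n)$.
Hence Assumption~\ref{ass:online} holds.

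In Case~\ref{case:indep}, the conditional law of $Y_{:N}$ given $X_{:N}$ is $\bigotimes_{n\leq N}p(\cdot,X_n)$.
Hence Assumption~\ref{ass:det} holds conditionally on $X_{:N}$, and we average the conditional probability of $\{Q_N\leq q_N\}$ over $X_{:N}$.
This event is measurable, by \eqref{eq:gram} and because $T_N$ has the same nonzero eigenvalues as $R_N^{1/2}G_N(G_N+\lambda\,\id)^{-1}R_N^{1/2}$, where $R_N=R\otimes\id_{\R^N}$.
\end{proof}

\section{Online sampling without block structure}\label{app:general}

The derivation of \eqref{eq:step} uses only that $R\preceq\id$ and that $T$ is trace-class.
Replacing Bernoulli's inequality by Jensen's gives the following variant.

\begin{proposition}
In the setting of Appendix~\ref{app:setup}, suppose that $G_n$ is $\cF_{n-1}$-measurable, that $(\eta_n)$ is adapted and conditionally $R$-subgaussian, and that each $L_n^\star R^{1/2}$ is Hilbert--Schmidt.
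Put $B_n=L_nA_{n-1}^{-1}L_n^\star$ and $c_n=\tr\bigl(R^{1/2}\ln(\id+B_n)R^{1/2}\bigr)$.
With probability at least $1-\delta$,
\[
  Q_n\leq\sum_{m=1}^nc_m+2\norm R\ln\frac1\delta\qquad\text{for all }n\geq1.
\]
\end{proposition}

\begin{proof}
As before, assume $\norm R=1$, and let $C=A_n^{-1/2}L_n^\star$ and $T=CRC^\star$.
Then $T$ is trace-class and \eqref{eq:step} holds.
The number $c_n$ is finite since $\ln(\id+B_n)\preceq L_nL_n^\star/\lambda$, and it is $\cF_{n-1}$-measurable by \eqref{eq:gram}.
From $A_nA_{n-1}^{-1}L_n^\star=L_n^\star(\id+B_n)$ we get $C^\star C=B_n(\id+B_n)^{-1}$.
Thus $\phi(C^\star C)=\ln(\id+B_n)$ for the convex function $\phi(t)=-\ln(1-t)$.
Let $(e_i)$ be an orthonormal eigenbasis of $R^{1/2}C^\star CR^{1/2}$, and let $v_i=R^{1/2}e_i$.
By \ref{f:det},
\[
  -\ln\det(\id-T)=\sum_i\phi\bigl(\scalar{C^\star Cv_i,v_i}\bigr)\leq\sum_i\scalar{\phi(C^\star C)v_i,v_i}=c_n .
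\]
Here Jensen's inequality is applied to the spectral measure of $C^\star C$ at $v_i$.
That measure has mass $\norm{v_i}^2\leq1$, and we place the missing mass at $0$, where $\phi$ vanishes.
So $\exp\bigl(\frac12(Q_n-\sum_{m\leq n}c_m)\bigr)$ is a supermartingale, and \ref{f:ville} concludes.
\end{proof}

Together with \eqref{eq:reduction}, this gives a time-uniform confidence bound for KRR with any kernel whenever $R$ is trace-class.

\end{document}
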